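# Activation Sharing without Bidirectional Connections Destabilizes Deep Linear Networks under Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation Sharing with Asymmetric Paths (ASAP) avoids bidirectional connections by updating each layer with an activation taken from below its own input. Weight decay then drives the forward and feedback weights toward each other. We ask whether these weights can stay at a solution, and we answer the question for linear networks. For every order-preserving rule of this kind with bounded lag, every smooth loss and every width of at least two, a nondegenerate full-rank equilibrium is unstable once the depth exceeds a constant times the logarithm of its condition parameters. A constant fraction of all its modes then grow. For the squared loss with white inputs and a generic target, sufficiently deep networks almost never converge to a map of rank above one. For single-channel circular convolutions with the squared loss, we find the exact depth at which instability begins: seven layers for block size two, and nine for block size four. We also prove that shortcuts restore a stable equilibrium at large depth for white inputs and positive definite targets.

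## 1 Introduction

Backpropagation sends errors backward through the same weights that carry the forward signal, and biological neurons have no known means of sharing weights in this way [2]. The Kolen-Pollack rule [3, 4] trains separate feedback weights instead, but it requires paired forward and feedback neurons to signal directly to each other. Woo, Park, Hong and Jeon [1] removed these bidirectional connections with ASAP, in which no layer after the first learns from its own input.

The justification of ASAP in [1] is that the difference between forward and feedback weights tends to zero. This does not imply that either set of weights converges. We therefore ask: *if ASAP has found a solution, can it remain there?*

In deep linear networks without shortcuts, it typically cannot. Section 3 shows that a nondegenerate full-rank equilibrium has a number of unstable modes proportional to the number of parameters, once the depth passes a logarithmic threshold. This holds for every order-preserving assignment of earlier activations with bounded lag, so rearranging the blocks does not help. Section 4 gives exact thresholds for single-channel circular convolutions. Section 5 studies two remedies: shortcuts, for white inputs and positive definite targets, and a bidirectional connection at every second layer.

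## 2 Related works

### 2.1 Training with shared activations

Let $h_l$ be the activation and $\delta_l$ the error of layer $l$. The Kolen-Pollack rule changes the forward weights $W_l$ and the feedback weights $B_l$ by $-\eta\,\delta_lh_{l-1}^T$ and applies weight decay to both. ASAP uses

$$\Delta W_l=\Delta B_l=-\eta\,\delta_l\,h_{\sigma(l)}^T \tag{1}$$

with an earlier index $\sigma(l)$. The convergence argument in [1] concerns a different rule, Forward Alignment, in a two-layer linear network with a special initialization and no weight decay. Woo and Jeon [5] later gave sufficient conditions for training with substitute activations on a convex loss landscape. We know of no earlier analysis of the equilibria of ASAP.

### 2.2 Training with approximate errors

Convergence of Feedback Alignment has been proved for two-layer linear networks [6], scalar chains [7], deep linear networks under spectral assumptions [8], and wide two-layer networks [9]. It can reach a suboptimal solution when the hidden layer is narrow [10], and its learning signals have been observed to lose rank in deep networks [11]. These works approximate $\delta_l$ and keep $h_{l-1}$ exact. In our setting the errors become exact and there is no bottleneck.

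### 2.3 Instability of learning rules

Known causes of instability include large steps [12], local rules for the feedback weights [13], and intermittent learning signals [14]. The instability found here is present in the averaged continuous-time dynamics, even when the forward and feedback weights are equal.

## 3 Instability of Activation Sharing in deep linear networks

### 3.1 Sharing patterns

Let $h_l=W_lh_{l-1}$ for $1\le l\le L$, with $W_l\in\mathbb R^{d\times d}$ and $L\ge2$. Write

$$P_l=W_l\cdots W_1,\qquad R_l=W_L\cdots W_{l+1},\qquad P=P_L,$$

where empty products equal $I$. The loss $\mathcal L(P)$ is a $C^2$ function, $\lambda>0$ is the weight decay, and $U=-\nabla\mathcal L(P)/\lambda$. We write $\|\cdot\|$ for operator norms and $|\cdot|$ for the Frobenius norm.

A *pattern of lag at most $k$* is a nondecreasing map $\sigma$ with $\max(0,l-1-k)\le\sigma(l)\le l-1$. It is *strict* if $\sigma(l)\le l-2$ for all $l\ge2$. Strictness is the property that removes bidirectional connections. ASAP with $M$ blocks of size $k$, as specified by equations (23)–(24) and Algorithm 1 of [1], is the strict pattern

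$$L=Mk+1,\qquad \sigma(1)=0,\qquad \sigma(l)=k\lfloor (l-2)/k\rfloor\quad(l\ge2). \tag{2}$$

As in [1], we average over the data and take a small learning rate. We measure time in units of $1/\lambda$, so that $B_l-W_l$ decays as $e^{-t}$. On the invariant set $B=W$, the dynamics are

$$\dot W_l=f_l(W):=R_l^TUP_{\sigma(l)}^T-W_l. \tag{3}$$

Every equilibrium has $B=W$. In the coordinates $(W,B-W)$, the full Jacobian is block triangular with diagonal blocks $J=Df$ and $-I$. We call an equilibrium *stable* if all eigenvalues of $J$ have negative real part, and *unstable* if some eigenvalue has positive real part.

We use one standard consequence of the center-stable manifold theorem [15, Theorem III.7; 16]. For a smooth vector field, the initial points whose trajectories converge to unstable equilibria form a Lebesgue null set.

### 3.2 Equilibria

Define positive exponents by

$$a_1=\tfrac12,\qquad 2a_{l+1}=a_l+m_l,\qquad m_l=\sum_{\sigma(l)<j\le\sigma(l+1)}a_j,\qquad b=\sum_{l=1}^La_l.$$

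Induction gives

$$2a_l+\sum_{\sigma(l)<j<l}a_j=1. \tag{4}$$

Hence $a_l\le\frac12$ and $m_l\le1$, and summing (4) gives $b\ge L/(k+2)$. Write a polar decomposition of $P$ as $P=OC^b$, with $O$ orthogonal and $C=(P^TP)^{1/(2b)}$. The *lift* of $P$ is

$$W_l=C^{a_l}\quad(l<L),\qquad W_L=OC^{a_L}.$$

Finally, let

$$\mathcal F(P)=\mathcal L(P)+\lambda b\operatorname{tr}\big[(P^TP)^{1/(2b)}\big].$$

**Lemma 1.** *For every pattern, the lift of an invertible critical point of $\mathcal F$ is an equilibrium. For a strict pattern, every equilibrium is the lift of its product $P$, and if $P$ is invertible then $\nabla\mathcal F(P)=0$.*

This lemma adapts the balancedness argument for backpropagation [17], where weight decay also induces a Schatten penalty [18]. Power relations between layers appear for Feedback Alignment in [7, 8].

### 3.3 Depth makes the equilibria unstable

**Theorem 1.** *For every $k$ there are constants $K,\varepsilon>0$ with the following property. Let $d\ge2$, and let $\sigma$ be strict with lag at most $k$. Consider an equilibrium at which $P$ and $H=\nabla^2\mathcal F(P)$ are invertible, and put*

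$$\Lambda=\max\{2,\ \|P\|,\ \|P^{-1}\|,\ \|\nabla^2\mathcal L(P)\|/\lambda,\ \lambda\|H^{-1}\|\}.$$

*If $L\ge K\log\Lambda$, then at least $\varepsilon d^2L$ of the $d^2L$ eigenvalues of $J$ have real part greater than $\varepsilon$.*

The constants do not depend on the loss, the width or the pattern. They come from a compactness argument and are not explicit.

The theorem applies to the solution that one wants to learn. Suppose $\mathcal L$ is strongly convex with an invertible minimizer. For small fixed $\lambda$, the function $\mathcal F$ has a nearby local minimum, at which $\Lambda$ is bounded independently of $L$. Its lift is therefore unstable at all large depths.

With white inputs we can also treat singular equilibria.

**Corollary 1.** *Let $\mathcal L(P)=\frac12|P-T|^2$, where the singular values of $T$ are distinct and none equals $2\sqrt\lambda$. There is $L_0(k,T,\lambda)$ such that, for every strict pattern of lag at most $k$ and depth $L\ge L_0$, every equilibrium with $\operatorname{rank}P\ge2$ is unstable. Thus, for almost every initialization of $(W,B)$, the weights either fail to converge or converge to a network of rank at most one.*

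Step size and heavy-ball momentum cannot remove the instability. With step $\eta>0$ and momentum $\beta\in[0,1)$, an eigenvalue $s$ gives multipliers satisfying $r_1+r_2=1+\beta+\eta s$ and $r_1r_2=\beta$. If both had modulus at most one, then $|r_1|+|r_2|\le1+\beta$. This is impossible when $\operatorname{Re}s>0$.

### 3.4 Why does a lag create instability?

Under backpropagation, rotating a hidden representation costs nothing, so each hidden layer has neutral rotation modes. Under a strict pattern, a rotation of layer $l$ drives a rotation of layer $l+1$, because the update of layer $l+1$ skips layer $l$. The neutral modes therefore join into chains that run through the whole network.

The loss acts on these $d^2L$ variables through a feedback of rank at most $d^2$. We show that this feedback moves many eigenvalues away from zero and cannot move them all to the left. The familiar model is a Jordan block, whose eigenvalues spread around a circle under a rank-one perturbation [19]. Appendix A gives the proof.

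## 4 Exact thresholds in convolutional networks

Now let the weights be circulant matrices, that is, single-channel circular convolutions with full-length kernels. Updates are projected orthogonally onto the circulants. We use the squared loss, with any data distribution having finite second moments.

The Fourier frequencies then evolve independently, apart from conjugate pairs. At one frequency, the product is a complex number $p$ and the loss is $\frac S2|p-\tau|^2$, where $S$ is the input power and $\tau$ is the optimal response.

**Theorem 2.** *Consider the ASAP pattern (2) at a frequency other than $0$ and $\pi$, and an equilibrium of that frequency with $p\ne0$.*

1. *It is unstable if $k=2$ and $L\ge7$, or if $k=4$ and $L\ge9$.*
2. *At the remaining depths ($L=3,5$ for $k=2$, and $L=5$ for $k=4$), it is stable whenever $|p|$ is a nondegenerate local minimum of $r\mapsto\frac S2(r-|\tau|)^2+\lambda br^{1/b}$.*
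3. *For any fixed $k$, along any sequence of such equilibria with $M\to\infty$, the Jacobian has eigenvalues tending to the positive root $s_k$ of $s^k=(1+s)^{k-1}$.*

In the cases of part 1, almost every initialization either fails to converge or ends at a filter that blocks all frequencies except $0$ and $\pi$. For the two block sizes used in [1], the rates in part 3 are $s_2=(1+\sqrt5)/2$ and $s_4\approx2.63$. Both exceed the rate $1$ at which the feedback weights align.

## 5 Restoring stability

**Effect of shortcuts.** Give every layer a shortcut, as in the linear residual networks of [20]. Then $W_l$ is the identity plus a trained matrix, and the last term of (3) becomes $-(W_l-I)$.

**Theorem 3.** *Let $\mathcal L(P)=\frac12|P-T|^2$ with $T$ symmetric positive definite. There is $L_1(k,T,\lambda)$ such that, for every pattern of lag at most $k$ and depth $L\ge L_1$, the network with shortcuts has a stable equilibrium with $P=T+O(1/L)$.*

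For generic positive definite targets, Corollary 1 and Theorem 3 apply to the same rule, data and depth. They differ only in the shortcuts.

**Effect of bidirectional connections.** Alternatively, let the first layer of each block use its own input. Some of the informal descriptions in [1] can be read in this way.

**Theorem 4.** *Let $L$ be even and $\sigma(l)=2\lfloor(l-1)/2\rfloor$, without shortcuts. For every $C^2$ loss, at the lift of any invertible local minimum of $\mathcal F$, every nonzero eigenvalue of $J$ has negative real part.*

Zero eigenvalues remain because the representations between blocks can be rotated, so this is a spectral statement only. It shows that strictness cannot be dropped from Theorem 1.

## 6 Discussion

ASAP needs a lag to remove bidirectional connections, and it needs weight decay to align its two paths. We have shown that in deep linear networks these two ingredients together destabilize well-conditioned solutions, on the same time scale as the alignment.

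This is consistent with an observation in [1]. Removing the shortcuts from ResNet-18 lowers the CIFAR-100 accuracy of ASAP from 68.86% to 51.72%, while it does not hurt the Kolen-Pollack rule. Our theorems do not establish the cause of that gap, since ReLU networks lack the continuous rotation symmetry used here.

Instability also need not imply a large loss. The unstable modes in Theorem 1 do change the end-to-end map (see Lemma 2), but we do not describe the trajectories that fail to converge.

## Appendices

Below, $\delta$ denotes a first variation.

## A Instability for strict patterns

### A.1 Proof of Lemma 1

Put $\Gamma(P)=P^TU$ and $A_l=W_{\sigma(l+1)}\cdots W_{\sigma(l)+1}$. Equation (3) gives the identities

$$g_1:=W_1^Tf_1=\Gamma(P)-W_1^TW_1,$$

$$g_{l+1}:=W_{l+1}^Tf_{l+1}-f_lA_l^T=W_lA_l^T-W_{l+1}^TW_{l+1}. \tag{5}$$

At the lift of any invertible $P$, we have $A_l=C^{m_l}$, and so

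$$g_1=-P^T\nabla\mathcal F(P)/\lambda,\qquad g_2=\dots=g_L=0. \tag{6}$$

If $\nabla\mathcal F(P)=0$, then (5) gives $f_1=0$, $f_2=0$, and so on, because each $W_l$ is invertible.

Conversely, take an equilibrium of a strict pattern and set $C=W_1^TW_1$. Suppose that $l<L$, that $W_j=C^{a_j}$ for $j<l$, and that $W_l^TW_l=C^{2a_l}$. By strictness, $A_l$ contains only layers below $l$, so $A_l=C^{m_l}$, with $C^0=I$.

By (5), $W_lA_l$ is symmetric positive semidefinite. Its square is $A_lW_l^TW_lA_l=C^{2a_l+2m_l}$. Hence

$$W_{l+1}^TW_{l+1}=W_lA_l=C^{a_l+m_l}=C^{2a_{l+1}}.$$

Thus $W_l$ and $C^{a_l}$ agree on the range of $C$, and both vanish on its kernel. This completes the induction. Polar decomposition gives the form of $W_L$, and (6) gives the last claim. ∎

### A.2 Proof of Theorem 1

We bound the characteristic polynomial from above on a large circle and from below at zero. We then show that the two bounds force zeros into the right half-plane.

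An orthogonal change of output coordinates preserves (3), so we take $O=I$. All the matrices $W_l$, $P_l$ and $R_l$ are then powers of $C$. Put

$$n=d^2L,\qquad \nu=(k+2)(\log\Lambda)/L,\qquad \chi(z)=\det(z-J).$$

Take $K$ large enough that $\nu\le1/5$. Then $b\ge1$, and $\|\log C\|\le(\log\Lambda)/b\le\nu$.

For a perturbation $X=(X_1,\dots,X_L)$, set

$$Z_l=P_l^{-1}X_lP_{l-1},\qquad \Xi_l=\sum_{j\le l}Z_j,$$

so that $\delta P_l=P_l\Xi_l$. Differentiating $f_l=P_l^{-T}\Gamma(P)P_{\sigma(l)}^T-W_l$ at $\Gamma(P)=C$ gives

$$(JX)_l=-X_l+P_l^{-1}\big(C\,\Xi_{\sigma(l)}^T-\Xi_l^TC+\delta\Gamma\big)P_{\sigma(l)}, \tag{7}$$

where $\delta\Gamma=\delta P^TU-P\,\nabla^2\mathcal L[\delta P]/\lambda$.

**Lemma 2.** *Let $\chi_0(z)=z^m(z+2)^{n-m}$ with $m=Ld(d-1)/2$. On the circle $|z|=2k+6$,*

$$|\chi(z)|\le(1+L\Lambda^{2k+11})^{d^2}|\chi_0(z)|.$$

*Moreover, $\delta P\neq0$ for every eigenvector whose eigenvalue is not $0$ or $-2$.*

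*Proof.* Let $J_0$ be the operator (7) without $\delta\Gamma$. It is block lower triangular. Since $W_l=P_l^{-1}CP_{\sigma(l)}$, its $l$-th diagonal block is

$$X\mapsto-X-W_l^{-1}X^TW_l.$$

This block acts as $-2$ when $W_lX$ is symmetric and as $0$ when $W_lX$ is skew. Therefore $\det(z-J_0)=\chi_0(z)$. The last claim follows because $JX=J_0X$ when $\delta P=0$.

Next we bound the block $(l,j)$ of $J_0+I$, writing $i=l-j$.

- If $\sigma(l)<j\le l$, then $0\le i\le k$ and the block is $X\mapsto-P_l^{-1}P_{j-1}X^TP_j^{-1}CP_{\sigma(l)}$. By (4), the factor to the right of $X^T$ is a power of $C$ with exponent in $[0,1]$. The norm is at most $e^{\nu(i+3)/2}$.
- If $j\le\sigma(l)$, the block is $X\mapsto P_l^{-1}P_{j-1}(CX^T-X^TC)P_j^{-1}P_{\sigma(l)}$. Its norm is at most $2(e^\nu-1)e^{\nu i}$.

In the weighted norm $\|X\|_*=\max_le^{-2\nu l}|X_l|$, it follows that

$$\|J_0\|_*\le1+(k+1)e^{3\nu/2}+2(e^\nu-1)\sum_{i\ge1}e^{-\nu i}\le2k+5.$$

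Hence $\|(z-J_0)^{-1}\|_*\le1$ on the circle.

Write $J=J_0+\mathcal A\mathcal B$, where $\mathcal BX=\delta\Gamma$ and $(\mathcal AY)_l=P_l^{-1}YP_{\sigma(l)}$. The matrices $P_l^{\pm1}$, $R_l$ and $U=C^{1-b}$ all have norm at most $\Lambda$. Therefore

$$\|\mathcal AY\|_*\le\Lambda^2|Y|,\qquad |\delta\Gamma|\le\Lambda^3|\delta P|,\qquad |\delta P|\le L\Lambda^2e^{2\nu L}\|X\|_*.$$

Since $e^{2\nu L}=\Lambda^{2k+4}$, the $d^2\times d^2$ matrix $\mathcal B(z-J_0)^{-1}\mathcal A$ has norm at most $L\Lambda^{2k+11}$. The bound now follows from $\chi/\chi_0=\det(I-\mathcal B(z-J_0)^{-1}\mathcal A)$. ∎

**Lemma 3.** $|\chi(0)|\ge2^{-n}(3\Lambda^6)^{-d^2}$.

*Proof.* Since $f=0$ at the equilibrium, the triangular relations (5) give

$$|\det Dg|=|\det P|^d\,|\det J|\le\Lambda^{d^2}|\det J|. \tag{8}$$

Define

$$Y=-\delta(W_1^TW_1)+\operatorname{skew}X_L,\qquad \Psi X=(Y,\delta g_2,\dots,\delta g_L).$$

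Regroup the output of $\Psi$ by adding the symmetric part of entry $l$ to the skew part of entry $l+1$, cyclically. This is an orthogonal change of coordinates.

The skew part of $\delta g_{l+1}$ does not involve $X_{l+1}$, and by strictness $A_l$ does not involve $W_l$. The regrouped map is thus block lower triangular, with diagonal blocks

$$X\mapsto-W_lX-X^TW_l+\operatorname{skew}(XA_l),\qquad A_L:=I.$$

The map $X\mapsto-2\operatorname{sym}X+\operatorname{skew}X$ has least singular value $1$. Each diagonal block differs from it by at most $2(e^{\nu/2}-1)+(e^\nu-1)<\frac12$ in norm. Hence $|\det\Psi|\ge2^{-n}$.

In particular, the space $\mathcal T=\{\delta g_2=\dots=\delta g_L=0\}$ has dimension $d^2$ and is parametrized by $Y$. Also, $\det Dg$ equals $\det\Psi$ times the determinant of the map $Y\mapsto\delta g_1$ on $\mathcal T$.

By (6) and a dimension count, $\mathcal T$ is the tangent space to the manifold of lifts. On this space $\delta g_1=-PH[\delta P]/\lambda$, so

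$$|\delta g_1|\ge\Lambda^{-2}|\delta P|.$$

It remains to bound $Y$ on $\mathcal T$. With $\Omega=\delta O$ skew, we have

$$\delta P=\Omega P+\delta(C^b),\qquad Y=-\delta C+\operatorname{skew}(\Omega W_L).$$

From $\Omega P+P\Omega=\delta P-\delta P^T$ we get $|\Omega|\le\Lambda|\delta P|$, and hence $|\delta(C^b)|\le2\Lambda^2|\delta P|$. In an eigenbasis of $P$, the entries of $\delta C$ are those of $\delta(C^b)$ multiplied by divided differences of $x^{1/b}$ on $[1/\Lambda,\Lambda]$. These are at most $\Lambda$. Thus $|Y|\le3\Lambda^3|\delta P|$.

All singular values of $Y\mapsto\delta g_1$ are therefore at least $(3\Lambda^5)^{-1}$. Together with (8), this proves the lemma. ∎

**Lemma 4.** *For every $\rho>2$ there is $\varepsilon>0$ with the following property. Let $\chi$ be monic of degree $n$, and let $\chi_0=z^m(z+2)^{n-m}$ with $n/4\le m\le n$. If $|\chi|\le e^{\varepsilon n}|\chi_0|$ on $|z|=\rho$ and $|\chi(0)|\ge4^{-n}$, then at least $\varepsilon n$ zeros of $\chi$ have real part greater than $\varepsilon$.*

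*Proof.* Suppose there is a sequence of counterexamples with $\varepsilon\to0$. Form the monic polynomial $\hat\chi$ by replacing each zero $s$ with $|s|>\rho$ by $\rho^2/\bar s$. Put $\Pi=\prod_s\max(1,|s|/\rho)\ge1$. Then

$$|\chi|=\Pi|\hat\chi|\ \text{ on }|z|=\rho,\qquad |\hat\chi(0)|=|\chi(0)|/\Pi^2.$$

The function $\hat\chi/\chi_0$ is holomorphic outside the circle and equals $1$ at infinity. The maximum principle gives $\Pi\le e^{\varepsilon n}$, and $|\hat\chi|\le e^{\varepsilon n}|\chi_0|$ for $|z|\ge\rho$.

Pass to a subsequence along which $m/n\to\alpha\ge1/4$ and the empirical distribution of the zeros of $\hat\chi$ converges weakly to a probability measure $\mu$. The reflection does not increase the positive part of $\operatorname{Re}s$. Hence $\mu$ is supported in the half-disc $\mathcal D=\{|s|\le\rho,\ \operatorname{Re}s\le0\}$. The function

$$h(z)=\int\log|z-s|\,d\mu(s)-\alpha\log|z|-(1-\alpha)\log|z+2|$$

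is harmonic on the connected set $\mathbb C\setminus\mathcal D$. It is nonpositive for $|z|>\rho$ and vanishes at infinity. By the maximum principle and analyticity, $h\equiv0$. Consequently $\int\log|x-s|\,d\mu\to-\infty$ as $x\downarrow0$.

On the other hand, $|x-s|\ge|s|$ for $x>0$ and $s\in\mathcal D$. By upper semicontinuity of $\log|s|$,

$$\int\log|x-s|\,d\mu\ge\int\log|s|\,d\mu\ge\limsup\frac{\log|\hat\chi(0)|}{n}\ge-\log4.$$

This is a contradiction. ∎

To finish the proof of Theorem 1, take $\varepsilon$ from Lemma 4 with $\rho=2k+6$. Since $d\ge2$, we have $m\ge n/4$. For large $K$, the condition $L\ge K\log\Lambda$ implies both $1+L\Lambda^{2k+11}\le e^{\varepsilon L}$ and $3\Lambda^6\le2^L$. Lemmas 2 and 3 then supply the hypotheses of Lemma 4. ∎

### A.3 Proof of Corollary 1

By Lemma 1 and orthogonal changes of coordinates, we may take $O=I$ and $C$ diagonal, with its first two entries positive. The equations $g_1=0$ and $f_L=0$ read $C^bU=C$ and $UP_{\sigma(L)}=C^{a_L}$. They show that the first two rows and columns of $U$ vanish off the diagonal.

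Hence $T=P+\lambda U=\operatorname{diag}(t_1,t_2)\oplus T'$, where

$$t_i=\psi(p_i),\qquad p_i=P_{ii},\qquad \psi(p)=p+\lambda p^{1/b-1}.$$

Block-diagonal weights remain block diagonal under (3), and the blocks evolve independently. It therefore suffices to apply Theorem 1 to the $2\times2$ block, with $\Lambda$ bounded uniformly for large $L$.

We have $p_i\le\|T\|$ and $p_i^{1-1/b}\ge\lambda/\|T\|$, so the $p_i$ lie in a fixed compact subset of $(0,\infty)$ once $b\ge2$. The eigenvalues of $H$ are

$$\psi'(p_1),\qquad\psi'(p_2),\qquad\frac{t_1-t_2}{p_1-p_2},\qquad\frac{t_1+t_2}{p_1+p_2}.$$

The last two are bounded away from zero, because $t_1$ and $t_2$ are distinct singular values of $T$. If $\psi'(p_i)\to0$ along a sequence with $L\to\infty$, then $p_i\to\sqrt\lambda$ and $t_i\to2\sqrt\lambda$, which is excluded. Thus $\Lambda$ is bounded. The null-set statement follows from Section 3.1. ∎

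## B Convolutional networks

### B.1 Phase and amplitude modes

Projection onto the circulants commutes with multiplication by circulants. A frequency other than $0$ and $\pi$ therefore obeys (3) with complex scalar weights and $U=S(\tau-p)/\lambda$. We view these scalars as real $2\times2$ matrices, so transposition is conjugation.

By Lemma 1, after rotating the output, an equilibrium with $p\neq0$ has positive weights and $\tau>p>0$. Put

$$\kappa=p/(\tau-p),\qquad\theta=1/(1+\kappa)\in(0,1).$$

Equation (7) becomes

$$\dot Z_l=-Z_l-\sum_{\sigma(l)<j\le l}\bar Z_j+\bar\Xi_L-\kappa\,\Xi_L.$$

Let $N_{lj}=1$ if $\sigma(l)<j<l$, and $N_{lj}=0$ otherwise. The imaginary part of $Z$ (the phase) and its real part (the amplitude) evolve under the respective matrices

$$N-(1+\kappa)\mathbf 1\mathbf 1^T,\qquad -2I-N+(1-\kappa)\mathbf 1\mathbf 1^T.$$

Define

$$\Phi(u)=u\,\mathbf 1^T(I-uN)^{-1}\mathbf 1=\sum_{j=1}^Ln_ju^j,$$

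where $n_L=1$ by strictness. By the matrix determinant lemma, the phase eigenvalues are the reciprocals of the zeros of $\theta+\Phi$. Every amplitude eigenvalue $s\ne-2$ satisfies

$$1+(1-\kappa)\,\Phi\big(-1/(s+2)\big)=0. \tag{9}$$

The vector $\phi=u(I-uN)^{-1}\mathbf 1$ satisfies $\phi_l=u(1+\sum_{\sigma(l)<j<l}\phi_j)$. Put $v=1+u$, $q=uv^{k-1}$ and $y_m=1+\phi_{mk+1}$. For pattern (2), the recursion gives $\phi_{mk+1+i}=uv^{i-1}y_m$ for $1\le i\le k$. Hence

$$y_0=v,\qquad y_{m+1}=1+qy_m,\qquad \Phi=u+(v^k-1)\sum_{m=0}^{M-1}y_m. \tag{10}$$

### B.2 Proof of Theorem 2

We use the Hermite–Biehler theorem [21]. A polynomial $e(u^2)+u\,o(u^2)$ with positive coefficients has all its zeros in the open left half-plane if and only if the zeros of $e$ and $o$ are simple, negative and interlacing, with the largest belonging to $e$.

*Part 1.* Suppose $\theta+\Phi$ has no zero with positive real part. Shift its zeros slightly to the left, apply the theorem, and pass to the limit. This shows that $n_1+n_3x+n_5x^2+\cdots$, which is monic of degree $r=(L-1)/2$, has only real zeros $x_i$. The inequality $(\sum x_i^{-1})^2\le r\sum x_i^{-2}$ then gives

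$$2n_1n_5\le(1-1/r)\,n_3^2. \tag{11}$$

By (10), the coefficients of $1,u,\dots,u^4$ in $y_m$ are as follows.

| | $m=0$ | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|---|
| $k=2$ | 1, 1, 0, 0, 0 | 1, 1, 2, 1, 0 | 1, 1, 2, 3, 3 | 1, 1, 2, 3, 5 |
| $k=4$ | 1, 1, 0, 0, 0 | 1, 1, 4, 6, 4 | 1, 1, 4, 10, 22 | 1, 1, 4, 10, 26 |

Each case contradicts (11):

- For $k=2$ and $M\ge3$, we get $(n_1,n_3,n_5)=(2M+1,\,5M-4,\,13M-29)$. Then $2n_1n_5-n_3^2=27M^2-50M-74>0$.
- For $k=4$ and $M\ge3$, we get $(4M+1,\,26M-16,\,181M-308)$. Then $2n_1n_5-n_3^2=772M^2-1270M-872>0$.
- For $k=4$ and $M=2$, we get $(9,36,70)$ and $r=4$. Then (11) reads $1260\le972$.

*Part 2.* We first treat the phase modes. If $M=1$, then $\Phi=v^{k+1}-1$, so every zero of $\theta+\Phi$ satisfies $|1+u|<1$. If $k=M=2$, then

$$\Phi=5u+6u^2+6u^3+4u^4+u^5.$$

Here $o(x)=(x+1)(x+5)$, and $e(x)=\theta+6x+4x^2$ has signs $+,-,+$ at $0,-1,-5$. The zeros interlace, so the phase modes are stable in each case.

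For the amplitude modes, $\operatorname{Re}s\ge0$ places $u=-1/(s+2)$ in the disc $|u+\frac14|\le\frac14$. We claim that $\operatorname{Re}\Phi'>0$ on this disc. For $M=1$ and $k\le4$, this follows from $|\arg v|\le\arcsin\frac13<\frac\pi8$. For $k=M=2$, the Taylor coefficients of $\Phi'$ at $-\frac14$ are $\frac{741}{256},\frac{91}{16},\frac{63}8,11,5$. The nonconstant terms contribute at most $\frac{539}{256}$, which proves the claim.

Integrating along vertical segments shows that $\Phi$ is real in the disc only at real points. There it increases from $\Phi(-\frac12)$ to $0$, and $\Phi(-\frac12)=-b$ by (4). The nondegenerate minimum condition is equivalent to $1+(\kappa-1)b>0$. Hence $1+(1-\kappa)x>0$ on $[-b,0]$, and (9) has no solution with $\operatorname{Re}s\ge0$.

*Part 3.* We use the harmonic-function argument for limits of zeros, as in [22]. From (10),

$$\sum_{m<M}y_m=\frac M{1-q}+\frac{1-q^M}{1-q}\Big(v-\frac1{1-q}\Big).$$

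The functions $M^{-1}\log|\theta+\Phi|$ are locally uniformly bounded above. They tend to $\max(0,\log|q|)$ wherever $|q|\ne1$, apart from finitely many points.

Note that $q(1/s_k)=1$. Suppose that a disc around $1/s_k$ contains no zero of $\theta+\Phi$ along a subsequence. These functions are then harmonic on the disc, and by Harnack's theorem a further subsequence has a harmonic limit. The limit vanishes on the nonempty open part of the disc where $|q|<1$ and is positive where $|q|>1$, which is impossible. Hence there are zeros tending to $1/s_k$. ∎

## C Shortcuts: proof of Theorem 3

By orthogonal conjugation we may take $T$ diagonal. Put $G=\log T$. All constants below depend only on $k$, $T$ and $\lambda$.

**Existence.** Fix a diagonal entry $\tau$ of $T$. For $|\gamma-\log\tau|\le1$, define $w_l$ successively as the root near $1$ of

$$w_l(w_l-1)\prod_{\sigma(l)<j<l}w_j=\gamma/L.$$

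For large $L$, induction gives $|w_l-1|\le2|\gamma|/L$, and then $w_l=1+\gamma/L+O(L^{-2})$. Thus $p(\gamma)=\prod_lw_l$ is continuous and equals $e^\gamma+O(1/L)$.

These weights form an equilibrium when $p(\tau-p)=\lambda\gamma/L$. The intermediate value theorem gives a solution, and it satisfies $\gamma=\log\tau+O(1/L)$. Doing this for each entry gives a diagonal equilibrium with

$$P_l=e^{Gl/L}+O(1/L),\qquad C:=\Gamma(P)=G/L+O(L^{-2}).$$

**A Lyapunov function.** Equation (7) still holds, now with $\delta\Gamma=\Xi_L^TC-P\,\delta P/\lambda$. Let

$$V=\frac1{2L}\sum_l\langle X_l,\ X_lP_{l-1}P_{\sigma(l)}^{-1}\rangle.$$

Along $\dot X=JX$ we have exactly

$$\dot V=-2V+\frac1L\sum_l\big\langle Z_l,\ (\Xi_L-\Xi_l)^TC+C\,\Xi_{\sigma(l)}^T\big\rangle-\frac{|P\,\Xi_L|^2}{\lambda L}.$$

Identify $X$ with the step function equal to $X_l$ on $((l-1)/L,\,l/L]$, and let $\|X\|_2$ be its $L^2$ norm. Then $2V=(1+O(1/L))\|X\|_2^2$. Define

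$$Z(x)=e^{-Gx}X(x)e^{Gx},\qquad \Xi(x)=\int_0^xZ.$$

On the $l$-th interval, $Z_l=Z(x)+O(1/L)|X_l|$ and $\Xi_l/L=\Xi(l/L)+O(1/L)\|X\|_2$. By Cauchy–Schwarz, both $\Xi(l/L)$ and $\Xi(\sigma(l)/L)$ are within $O(L^{-1/2})\|X\|_2$ of $\Xi(x)$. Therefore, for some $c>0$,

$$\dot V\le-\mathcal Q(X)-cL|\Xi(1)|^2+O(L^{-1/2})\|X\|_2^2, \tag{12}$$

where

$$\mathcal Q(X)=\int_0^1\Big(|X|^2-\big\langle Z,\ (\Xi(1)-\Xi)^TG+G\,\Xi^T\big\rangle\Big)dx$$

is a bounded quadratic form that does not depend on $L$.

**Coercivity.** Suppose first that $\Xi(1)=0$, and put $Y=e^{Gx}\Xi e^{-Gx}$. Then $Y(0)=Y(1)=0$, $X=Y'-[G,Y]$, and

$$\mathcal Q(X)=\int_0^1\big(|X|^2-\langle X,[G,Y^T]\rangle\big)dx.$$

A diagonal entry contributes $\int (Y_{ii}')^2$. For $i<j$, put $\mu=G_{ii}-G_{jj}$, $\alpha=Y_{ij}+Y_{ji}$ and $\beta=Y_{ij}-Y_{ji}$. After total derivatives are removed, the pair contributes

$$\int_0^1\Big(\tfrac12\alpha'^2+\tfrac14\beta'^2+(\tfrac12\beta'-\mu\alpha)^2\Big)dx.$$

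Thus $\mathcal Q(X)\ge\frac12\|Y'\|_2^2$, while $\|X\|_2\le(1+2\|G\|)\|Y'\|_2$.

A general $X$ is the sum of a function with $\Xi(1)=0$ and a function of norm $O(|\Xi(1)|)$. Since $\mathcal Q$ is bounded, there are $c_1,c_2>0$ with

$$\mathcal Q(X)\ge c_1\|X\|_2^2-c_2|\Xi(1)|^2.$$

For large $L$, (12) now gives $\dot V\le-c_1V$. The equilibrium is therefore stable. ∎

## D Bidirectional connections: proof of Theorem 4

The argument is of the negative-imaginary type used in control theory [23]. Let $L=2M$ and $Q_m=W_{2m}W_{2m-1}$. Put $U_m=-\partial_{Q_m}\mathcal L(Q_M\cdots Q_1)/\lambda$. Equation (3) becomes

$$\dot W_{2m}=U_m-W_{2m},\qquad \dot W_{2m-1}=W_{2m}^TU_m-W_{2m-1}.$$

At an equilibrium, $Q_m=U_mU_m^TU_m$. The exponents alternate between $\frac12$ and $\frac14$, so $b=3M/4$.

Suppose $s\ne0$ is an eigenvalue with $\operatorname{Re}s\ge0$. Put $z=1/(1+s)$, so that $0<\operatorname{Re}z<1$. An eigenvector has $\delta U=(\delta U_m)_m\ne0$ and satisfies

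$$\delta Q_m=z\,(\delta U_mU_m^TU_m+U_mU_m^T\delta U_m)+z^2\,U_m\delta U_m^TU_m.$$

Write this as $\delta Q=\mathcal G(z)\delta U$. We also have $\delta U=-\mathcal H\,\delta Q$, where $\mathcal H$ is the real symmetric Hessian of $\mathcal L(Q_M\cdots Q_1)/\lambda$.

In the singular bases of each $U_m$, the symmetric and skew matrix units diagonalize $\mathcal G(z)$ for all $z$. The eigenvalues are

$$\gamma(z)=z(\alpha^2+\beta^2)\pm z^2\alpha\beta,$$

where $\alpha,\beta>0$ are singular values of $U_m$. If $z$ is not real, every $\operatorname{Im}\gamma(z)$ has the strict sign of $\operatorname{Im}z$. Then $\delta Q^*\delta U$ is not real, although it equals $-\delta Q^*\mathcal H\,\delta Q$. Hence $z\in(0,1)$.

In that case $0<\gamma(z)<\gamma(1)$, and so

$$\delta Q^*\big(\mathcal H+\mathcal G(1)^{-1}\big)\delta Q<\delta Q^*\big(\mathcal H+\mathcal G(z)^{-1}\big)\delta Q=0. \tag{13}$$

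The gradient of $\frac34\operatorname{tr}[(Q^TQ)^{2/3}]$ is the inverse of the map $U\mapsto UU^TU$. Hence $\mathcal H+\mathcal G(1)^{-1}$ is the Hessian of

$$\mathcal K(Q)=\mathcal L(Q_M\cdots Q_1)/\lambda+\tfrac34\sum_m\operatorname{tr}\big[(Q_m^TQ_m)^{2/3}\big].$$

Hölder's inequality for Schatten quasi-norms and the arithmetic–geometric mean inequality give

$$\operatorname{tr}\big[(P^TP)^{2/(3M)}\big]\le\frac1M\sum_m\operatorname{tr}\big[(Q_m^TQ_m)^{2/3}\big].$$

Thus $\mathcal K(Q)\ge\mathcal F(P)/\lambda$, with equality at the lift. The lift of a local minimum of $\mathcal F$ is therefore a local minimum of $\mathcal K$. Its Hessian is positive semidefinite, which contradicts (13). ∎
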